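# From Pairwise Rendezvous to Minimum-Time Consensus under Fuel Constraints: Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical chains of $n$ integrators, each with a bounded scalar input and a fuel budget $\beta$. Supposing that every two agents can meet by time $1$, we ask how long the whole group may need. For double integrators, the worst case is computed exactly for every $\beta$. Its largest value is $4/3$, and its value for unlimited fuel is $9/8$. For $n\ge3$, the worst case is finite if and only if $\beta\ge1$. For each fixed $\beta>1$, including unlimited fuel, it is $(1+o(1))(n/\ln n)^2$ as $n\to\infty$. Finally, fix $n\ge 3$ and suppose that matching the highest derivatives leaves a fraction $\varepsilon$ of the budget to spare. The worst case over all budgets is then $(n-1)\cot\frac{\pi}{2n-2}\big/\sqrt{18\varepsilon}+O(1)$ as $\varepsilon\to0$. All upper bounds hold for every $N$, and all lower bounds use three agents.

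**Index Terms:** Multi-agent systems, Optimal control, Constrained control, Jung's theorem.

## I. Introduction

Minimum-time consensus is a geometric problem: it asks for the first instant at which the attainable sets of several agents share a point. For first-order agents it is a smallest enclosing shape problem [1]. Double integrators with bounded inputs were treated in [2], [3]. Rautela, Patil, Mulla and Kar [4] added a fuel budget, as is needed for spacecraft and aerial vehicles. For agents of order $n$, Helly's theorem reduces the computation to groups of $n+1$ agents [5]. The attainable sets of such integrators without a budget are described in [6].

The two theorems of [4] involve different numbers of agents. Whether double integrators can reach consensus is decided by a single *pair*, while the time they need is decided by *triplets*. The largest pairwise time appears there only as a lower bound. This note asks how far that bound can be from the truth: if any two agents can meet quickly, can all of them?

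In normed spaces, the analogous question is answered by the theorems of Jung [7] and Bohnenblust [8]; see also [9]. Bohnenblust's theorem says that pairwise intersecting translates of a symmetric convex body in $\mathbb R^n$ have a common point once each is dilated by $2n/(n+1)$. Here a dilation means more thrust and more fuel. Waiting longer does not provide it, because the budget limits the velocity change on every horizon. We know of no earlier upper bound on the consensus time in terms of pairwise times for these agents, with thrust and fuel held fixed.

We make three contributions.

1. For double integrators, we find the exact worst case for every budget (Theorem 1).
2. For higher orders, we decide when the worst case is finite (Theorem 2). We find its asymptotic growth in $n$ when the ratio of budget to pairwise time is fixed and exceeds one (Theorem 3).
3. For each fixed $n\ge3$, we find the rate and the constant with which the worst case diverges as the fuel margin vanishes (Theorem 4).

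## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Let $n\ge2$ and $m:=n-1$. The agents obey
$$\dot{\mathbf z}_i=A\mathbf z_i+Bu_i,\qquad \mathbf z_i(0)=\mathbf x_i\in\mathbb R^n,\qquad i=1,\dots,N,$$
where $A$ has ones on the superdiagonal and zeros elsewhere, and $B=[0,\dots,0,1]^\top$. The last coordinate of $\mathbf x_i$ is denoted by $v_i$.

For $\beta\in(0,\infty]$, let $U_\beta(T)$ be the set of inputs that vanish outside $[0,T]$ and satisfy $|u|\le1$ and $\int|u|\le\beta$. Put
$$[f]:=\int_0^\infty e^{-As}Bf(s)\,ds,\qquad \mathcal R^\beta(T):=\{[u]:u\in U_\beta(T)\}.$$
The reachable set $\mathcal R^\beta(T)$ is compact, convex and symmetric, and it grows with $T$. The attainable set of agent $i$ is $e^{AT}(\mathbf x_i+\mathcal R^\beta(T))$.

**Definition 1.** Consensus is *possible at time $T$* if the attainable sets have a common point $e^{AT}\mathbf c$, that is, if
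$$\mathbf x_i-\mathbf c\in\mathcal R^\beta(T)\quad\text{for all } i. \tag{1}$$
The least such $T$ is $\bar t_f$, with $\bar t_f=\infty$ if there is none. The same quantity for agents $i,j$ alone is $\bar t_{ij}$. The *pairwise time* is $\tau:=\max_{i,j}\bar t_{ij}$.

Clearly $\tau\le\bar t_f$. Further, $\tau\le1$ if and only if, for all $i,j$,
$$\mathbf x_i-\mathbf x_j=2[u_{ij}]\quad\text{for some }u_{ij}\in U_\beta(1). \tag{2}$$

**Problem 1.** Determine $K_n(\beta):=\sup\bar t_f$, taken over all $N$ and all initial conditions with $\tau\le1$.

Replacing $u(s)$ by $u(s/\lambda)$ multiplies horizon and fuel by $\lambda$, and acts on $[u]$ by an invertible diagonal matrix. Hence $\bar t_f\le K_n(\beta/\tau)\,\tau$ whenever $0<\tau<\infty$.

### B. Preliminaries

Let $\mathcal P_m$ be the space of polynomials of degree at most $m$. Each $p\in\mathcal P_m$ equals $\boldsymbol\lambda^\top e^{-As}B$ for a unique $\boldsymbol\lambda$, and we put $\langle\mathbf y,p\rangle:=\boldsymbol\lambda^\top\mathbf y$. Thus $\langle[f],p\rangle=\int fp$ and $\langle\mathbf x_i,1\rangle=v_i$. The support function of $\mathcal R^\beta(T)$ is
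$$H_T(p)=\sup\Big\{\int_E|p| : E\subseteq[0,T],\ |E|\le\beta\Big\}.$$
So $\mathbf y\in\mathcal R^\beta(T)$ if and only if $\langle\mathbf y,p\rangle\le H_T(p)$ for all $p\in\mathcal P_m$. For finite $\beta$, we write $\mathbf e_t:=[\mathbf 1_{[t,t+\beta]}]$ for the effect of a full burn starting at time $t$.

**Lemma 1.** If consensus is possible at time $T$ and $p_1,\dots,p_N\in\mathcal P_m$ sum to zero, then $\sum_i\langle\mathbf x_i,p_i\rangle\le\sum_iH_T(p_i)$.

*Proof.* The left side equals $\sum_i\langle\mathbf x_i-\mathbf c,p_i\rangle$. Apply (1). ∎

Let $\|p\|_I:=\max_I|p|$, and let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$.

**Lemma 2.** Let $p\in\mathcal P_m$ and let $I$ be a compact interval.

(i) $\|p'\|_I\le2m^2\|p\|_I/|I|$.

(ii) If $\ell\le|I|/(4m^2)$, then $|p|\ge\frac12\|p\|_I$ on some subinterval of length $\ell$.

(iii) For $T>1$ and $0\le s\le1$, $|p(s)|\le\mathsf T_m\big(\frac{T+1-2s}{T-1}\big)\|p\|_{[1,T]}$.

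Parts (i) and (iii) are the inequalities of Markov and Chebyshev [10, Ch. 5], and (ii) follows from (i). We also use the identity
$$\mathsf T_d\Big(\frac{T+1-2s}{T-1}\Big)=\cosh\Big(2d\operatorname{arsinh}\sqrt{\tfrac{1-s}{T-1}}\Big),\qquad 0\le s\le1. \tag{3}$$

## III. Double Integrator Agents

Let $n=2$ and $\mathbf x_i=(x_i,v_i)$. With $b:=\min\{\beta,T\}$, define
$$\bar v_{ij}:=\tfrac12(v_i+v_j),\qquad S_{ij}(T):=2(x_i-x_j)+T(v_i-v_j)+2bT-b^2-\tfrac14(v_i-v_j)^2.$$

**Lemma 3.** Consensus at time $T$ with velocity $w$ is possible if and only if $|w-v_i|\le b$ for all $i$ and $(w-\bar v_{ij})^2\le S_{ij}(T)$ for all $i\ne j$.

*Proof.* By [4, Lemmas 5 and 7], agent $i$ can attain velocity $w$ exactly when $|w-v_i|\le b$. Its attainable positions then form an interval with centre $x_i+\frac12(v_i+w)T$ and half-length $\frac12bT-\frac14\big(b^2+(w-v_i)^2\big)$. The second condition says that these intervals meet pairwise. ∎

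In particular, $\tau\le1$ if and only if $|v_i-v_j|\le2b_1$ and $s_{ij}:=S_{ij}(1)\ge0$ for all $i\neq j$, where $b_1:=\min\{\beta,1\}$.

Take three agents with $v_1\le v_2\le v_3$, and put
$$a:=v_2-v_1,\qquad c:=v_3-v_2,\qquad D:=a+c,\qquad\omega:=2b_1-b_1^2.$$
Direct substitution gives
$$s_{12}-s_{13}-s_{32}=s_{21}-s_{23}-s_{31}=\tfrac12cD-\omega,\qquad s_{12}+s_{23}=s_{13}+\omega+\tfrac12ac. \tag{4}$$
Negating all states and reversing the labels exchanges $a$ with $c$, $S_{12}$ with $S_{23}$, and $S_{21}$ with $S_{32}$. We call this *reflection*. So if $\tau\le1$, then
$$s_{12},s_{21}\ge(\tfrac12cD-\omega)_+,\qquad s_{23},s_{32}\ge(\tfrac12aD-\omega)_+. \tag{5}$$
For $T=1+h\ge\beta$ we have
$$S_{ij}(T)=s_{ij}+\Gamma+h(v_i-v_j),\qquad\Gamma:=2\beta T-\beta^2-\omega. \tag{6}$$
We repeatedly use $y_+\ge\lambda y$ for a weight $\lambda\in[0,1]$.

**Lemma 4.** If $\beta\le1$ and $\tau\le1$, the three agents can meet at time $1+h$, where $h=\min\{\beta/2,(2-\beta)/4\}$.

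*Proof.* We check Lemma 3 for $w=\bar v_{13}$. Here $\Gamma=2\beta h$ and $D\le2\beta$, so the velocity conditions hold and $S_{13},S_{31}\ge0$. Since $w-\bar v_{12}=c/2$, by (5), (6) and reflection it remains to show
$$h(2\beta-a)+(\tfrac12cD-\omega)_+\ge c^2/4.$$
If $c\le4h$, the first term is at least $hc\ge c^2/4$. If $c>4h$, then $h<\beta/2$, so $h=(2-\beta)/4$ and $\omega=4\beta h$. With weight $\frac12$, the left side is at least $cD/4-ha=c^2/4+a(c/4-h)\ge c^2/4$. ∎

Let $\varphi(\beta):=\beta-1+\frac5{8\beta-4}$. On $[1,\frac98]$ this function is convex and decreases from $\frac54$ to $\frac98$.

**Lemma 5.** If $1\le\beta\le\frac98$ and $\tau\le1$, the three agents can meet at time $1+h=\varphi(\beta)$.

*Proof.* Here $\omega=1$ and $D\le2$. Put $g:=\beta-1$ and $\mu:=\frac12-g\ge\frac38$. The definition and convexity of $\varphi$ give
$$g\le\tfrac18\le h\le\tfrac14-g\le\tfrac\mu2,\qquad\Gamma=\mu^2+h,\qquad\mu^2-h=2gh-g^2\ge g^2.$$
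Thus $S_{ij}=s_{ij}+\mu^2+h(1+v_i-v_j)\ge s_{ij}\ge0$. Let $r_{ij}:=\min\{S_{ij},S_{ji}\}^{1/2}$.

If $D\le1$, then $r_{12}^2\ge\mu^2+hc\ge\frac{17}{64}c\ge c^2/4$. By reflection $r_{23}\ge a/2$, so $w=\bar v_{13}$ works.

Now let $D>1$. Put $\xi:=1-D/2<\frac12$ and $e:=g+\xi/2$. Then $e\le\beta-D/2$ and $r_{13}^2\ge g^2+2h\xi\ge e^2$. By Lemma 3, it suffices that the intervals $\bar v_{13}\pm e$, $\bar v_{12}\pm r_{12}$ and $\bar v_{23}\pm r_{23}$ meet pairwise. By reflection, two inequalities remain.

*1) $r_{12}\ge c/2-e$.* Put $y:=c-1-\xi$. Then
$$c/2-e=\mu+y/2,\qquad 1-a=y+3\xi,\qquad \tfrac12cD-1=y(1-\xi)-\xi^2.$$
If $y\le-2\mu$, there is nothing to prove. If $-2\mu<y\le0$, then $r_{12}^2-(\mu+y/2)^2\ge y(h-\mu-y/4)\ge0$. If $y>0$, then (5) with weight $\frac34$, together with $y+3\xi\le1$, gives
$$r_{12}^2-(\mu+\tfrac y2)^2\ge y\big(h-\mu+\tfrac34-\tfrac14(y+3\xi)\big)+3\xi\big(h-\tfrac\xi4\big)\ge0.$$

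*2) $r_{12}+r_{23}\ge D/2$.* By (4), $S_{12}+S_{23}\ge1$, so $\sqrt{S_{12}}+\sqrt{S_{23}}\ge D/2$. The other three combinations follow from $r_{12}+\sqrt{S_{32}}\ge D/2$ and its reflection. To prove this inequality, note that
$$64S_{32}\ge17+8c+32(aD-2)_+. \tag{7}$$
If $a\le1$, then $8r_{12}\ge3$ and $c\ge D-1$. So $8(r_{12}+\sqrt{S_{32}})\ge3+\sqrt{9+8D}\ge4D$, because $D\le2$.

If $a=1+t>1$, put $k:=2-D\in[0,1-t]$. Then $r_{12}^2\ge\mu^2(1-t)$, so $8r_{12}\ge3(1-t)$. It suffices to show that $Q:=64S_{32}-(5+3t-4k)^2\ge0$. For $k\le\frac12$, (7) with weight $\frac34$ gives
$$Q\ge t(10-9t)+8k(1-2k)\ge0.$$
For $k>\frac12$ we have $t<\frac12$, and weight $\frac12$ gives
$$Q\ge16k(1-k)+8kt-6t-9t^2\ge t(24k-6-9t)\ge0.\qquad∎$$

**Theorem 1.** For double integrators,
$$K_2(\beta)=\begin{cases}1+\beta/2,&0<\beta\le2/3,\\ 3/2-\beta/4,&2/3\le\beta\le1,\\ \beta-1+\dfrac5{8\beta-4},&1\le\beta\le9/8,\\ 9/8,&9/8\le\beta\le\infty,\end{cases}$$
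and three agents attain the supremum. In particular, for all initial conditions,
$$\tau\le\bar t_f\le\min\{\tfrac43\tau,\ \tau+\tfrac12\beta\}.$$

*Proof.* By Helly's theorem in the plane, it suffices to prove the upper bound for three agents. Lemmas 4 and 5 do so for $\beta\le\frac98$. A larger budget can be lowered to $\frac98$ without affecting (2).

For the lower bound, take $D=2b_1$ and $c=\min\{2b_1,2-b_1\}$, so that $a\le c$. Choose the positions so that $s_{12}=s_{32}=0$. By (4) and its reflection, $s_{13}=\omega-cD/2\ge0$ and $s_{31}=\omega-aD/2\ge0$. Also $s_{21}=2\omega-a^2/2\ge0$ and $s_{23}=2\omega-c^2/2\ge0$. Since $S_{32}$ is strictly increasing, $\tau=1$.

Suppose consensus is possible at time $T=1+h$ with velocity $w$. Then $w-\bar v_{12}\ge c+a/2-b$. For $\beta\le1$, Lemma 3 gives $c^2/4\le S_{12}(T)=hc$. So $h\ge c/4$, as required.

For $\beta\ge1$ we have $a=c=1$, and we may assume $T\le\frac32$. Then $(\frac32-b)^2\le S_{12}(T)=(2b-1)T-b^2$, which says $T\ge\varphi(b)$. If $b=T$, this forces $\beta\ge T\ge\frac98$. If $b=\beta$, then $T\ge\max\{\beta,\varphi(\beta)\}$. In both cases $T$ is at least the stated value. ∎

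**Remark 1.** The function $K_2$ is not monotone. The relative delay is greatest when the fuel lasts for two thirds of the pairwise time.

## IV. Higher Order Agents

From now on, the indices $+$ and $-$ denote agents with the largest and the smallest $v_i$.

### A. Finiteness of the Worst Case

**Theorem 2.** Let $n\ge3$. If $\beta<1$, there are three agents with $\tau\le1$ that can never reach consensus, so $K_n(\beta)=\infty$. If $\beta\ge1$, then $K_n(\beta)\le16(n-1)^2$.

*Proof.* Let $\beta<1$ and $t:=\min\{1-\beta,\beta/2\}$. Take
$$\mathbf x_1=\mathbf 0,\qquad\mathbf x_2=2\mathbf e_0,\qquad\mathbf x_3=2\mathbf e_t. \tag{8}$$
Since $\mathbf e_0-\mathbf e_t=[\mathbf 1_{[0,t]}-\mathbf 1_{[\beta,\beta+t]}]$, condition (2) holds.

On any horizon, the only admissible input with $[u]=\mathbf e_r$ is $\mathbf 1_{[r,r+\beta]}$. Indeed, $\int u=\beta$ forces $u\ge0$. Then $(u-\mathbf 1_{[r,r+\beta]})(s-r)(s-r-\beta)$ is nonnegative, and its integral is zero because $m\ge2$.

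If (1) held, we could write $\mathbf c=[u_1]$ and $\mathbf x_j-\mathbf c=[u_j]$ for $j=2,3$, with admissible inputs. Then $\frac12(u_1+u_2)=\mathbf 1_{[0,\beta]}$ and $\frac12(u_1+u_3)=\mathbf 1_{[t,t+\beta]}$. So $u_1=1$ on $[0,\beta+t]$, which exceeds the budget.

Now let $\beta\ge1$, $T=16m^2$ and $\mathbf c=\frac12(\mathbf x_++\mathbf x_-)$. We show that $\mathbf y:=\mathbf x_i-\mathbf c$ satisfies $|\langle\mathbf y,p\rangle|\le H_T(p)$. After a change of sign, $M:=\|p\|_{[0,1]}=\max_{[0,1]}p$.

Suppose $\min_{[0,1]}p<M/2$. Lemma 2(i) gives $M\le\frac14\|p\|_{[0,T]}$. Since $\mathbf y=[u_{i+}+u_{i-}]$, Lemma 2(ii) gives $|\langle\mathbf y,p\rangle|\le2M\le H_T(p)$.

Otherwise $M/2\le p\le M$ on $[0,1]$. On this interval, $r:=1-u_{i-}$ and $r^*:=1-u_{+-}$ are nonnegative, and $\int r^*\le\int r$ because $v_i\le v_+$. Since $\mathbf y=[2u_{i-}-u_{+-}]$,
$$\langle\mathbf y,p\rangle=\int_0^1(1-2r+r^*)p\le\int_0^1p\le H_T(p).$$
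The same argument applies to $-\mathbf y=[2u_{+i}-u_{+-}]$. ∎

### B. Growth with the Order

Pairwise intersecting balls of $L^\infty$ have a common point, as in Nachbin's binary intersection property [11]. We transfer this fact from inputs to states by polynomial smoothing, using a kernel of Newman and Shapiro [12]. In this subsection, $C$ and $c$ denote positive absolute constants.

**Lemma 6.** There is a linear map $\mathcal L:L^1[0,1]\to\mathcal P_m$ such that, in the norm of $L^1[0,1]$,
$$\|\mathcal Lf\|_1\le\|f\|_1,\qquad\|p-\mathcal Lp\|_1\le Cm^{-2}\big(\|p'\|_{[0,1]}+\|p''\|_{[0,1]}\big)\quad(p\in\mathcal P_m).$$

*Proof.* We work on $[-1,1]$ and use standard facts on the Legendre polynomials $\mathsf P_j$ [13]. Let $r=\lfloor m/2\rfloor+1$. The largest zero $t_r$ of $\mathsf P_r$ satisfies $1-t_r\le Cm^{-2}$. Let $\kappa\in\mathcal P_m$ be the multiple of $(\mathsf P_r(t)/(t-t_r))^2$ with integral $1$. By orthogonality, $\int(1-t)\kappa=1-t_r$.

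Put $\lambda_j:=\int\kappa\mathsf P_j$. The product formula for $\mathsf P_j$ gives
$$\sum_{j\le m}(j+\tfrac12)\lambda_j\mathsf P_j(x)\mathsf P_j(y)=\frac1\pi\int_0^\pi\kappa\Big(xy+\sqrt{(1-x^2)(1-y^2)}\cos\vartheta\Big)d\vartheta\ge0.$$
Let $\mathcal L$ be the integral operator with this kernel. The kernel has integral $1$ in each variable, so $\mathcal L$ is an $L^1$ contraction.

Further, $\mathcal L\mathsf P_j=\lambda_j\mathsf P_j$ and $0\le1-\mathsf P_j(t)\le\frac12j(j+1)(1-t)$. Hence $0\le1-\lambda_j\le Cj(j+1)m^{-2}$. Parseval's identity and Legendre's equation give $\|p-\mathcal Lp\|_2\le Cm^{-2}\|((1-x^2)p')'\|_2$, which implies the claim. ∎

**Theorem 3.** Fix $\beta\in(1,\infty]$. For all sufficiently large $n=m+1$,
$$\frac{m^2}{(\ln m+\ln\ln m)^2}\le K_n(\beta)\le\frac{m^2}{(\ln m-4\ln\ln m)^2},$$
and three agents suffice for the lower bound. Thus $K_n(\beta)\sim(n/\ln n)^2$.

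*Proof. Upper bound.* Let $k:=\ln m-4\ln\ln m$ and $T:=m^2/k^2$. Define $g_i\in L^\infty[0,1]$ by
$$\int g_if=\langle\mathbf x_i-\mathbf x_1,\mathcal Lf\rangle\quad\text{for all } f\in L^1[0,1].$$
By (2) and Lemma 6, $|g_i-g_j|\le2$ a.e. So $g:=\frac12(\max_ig_i+\min_ig_i)$ satisfies $|g_i-g|\le1$. With $\mathbf c:=\mathbf x_1+[g]$,
$$\langle\mathbf x_i-\mathbf c,p\rangle=\int_0^1(g_i-g)p+\langle\mathbf x_i-\mathbf x_1,p-\mathcal Lp\rangle\le\int_0^1|p|+2\|p-\mathcal Lp\|_1.$$
Let $M:=\|p\|_{[1,T]}$. Apply Lemma 2(i) on $[1,T]$, and then Lemma 2(iii) and (3) to $p'$ and $p''$. By Lemma 6,
$$\|p-\mathcal Lp\|_1\le Cm^{-2}k^4e^{2k}M\le Ck^{-4}M.$$
For large $m$ we have $1/(8k^2)\le\min\{\beta-1,(T-1)/(4m^2)\}$. Lemma 2(ii) then gives
$$H_T(p)\ge\int_0^1|p|+\frac{M}{16k^2}.$$
Hence (1) holds for large $m$.

*Lower bound.* Let $k:=\ln m+\ln\ln m$, $T:=m^2/k^2$ and $j:=m+2$. On $[0,1]$, write $s=\sin^2(\theta/2)$ with $0\le\theta\le\pi$, and put $\psi(s):=\sin j\theta$. For $p\in\mathcal P_m$, the function $p(s)\sin\theta$ is a sine polynomial of degree less than $j$. So $[\psi]=\mathbf 0$.

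For large $m$, choose $a=\sin^2(\theta_a/2)\in[1/k,2/k]$ with $\sin j\theta_a=1$. Let $w$ equal $1$ on $[0,a]$ and $\psi$ on $(a,1]$. Let $\tilde w$ equal $\psi$ on $[0,a]$ and $1$ on $(a,1]$. Take
$$\mathbf x_1=\mathbf 0,\qquad\mathbf x_2=2[w],\qquad\mathbf x_3=2[\mathbf 1_{[0,1]}].$$
Since $w+\tilde w=1+\psi$ on $[0,1]$, we have $\mathbf x_3-\mathbf x_2=2[\tilde w]$. So $\tau\le1$.

Next we build a polynomial that is large near $0$ and small on $[1,T]$. Let $r:=\lfloor\sqrt T\rfloor$, and define a polynomial $\phi$ of degree $3(r-1)$ by
$$\phi(T\sin^2\vartheta)=\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^6.$$
Then $0\le\phi\le\min\{1,64s^{-3}\}$ on $[0,T]$, and $\phi\ge(2/\pi)^6$ on $[0,1]$. Put
$$f(s):=\phi(s)\,\mathsf T_{m-3r}\Big(\frac{T+1-2s}{T-1}\Big),\qquad q(s):=(s-a)f(s).$$
Both lie in $\mathcal P_m$, and $|f|\le64s^{-3}$ on $[1,T]$. On $[0,1]$, (3) gives $f=\phi\cosh(2k\sqrt{1-s}+O(1))>0$. Hence $f(a)\ge ce^{2k}$. By Lemma 2(i) on $[0,T]$, the derivatives of $f$ up to order three are at most $Ck^6e^{2k}$ in modulus.

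Suppose consensus is possible at time $T$. Apply Lemma 1 to $(p_1,p_2,p_3)=(q-f,-q,f)$. Since $q\le f$ on $[0,1]$,
$$\sum_i\langle\mathbf x_i,p_i\rangle-\sum_i\int_0^1|p_i|=-2\int_a^1\psi q.$$
Therefore
$$-2\int_a^1\psi q\le\sum_i\int_1^T|p_i|\le4\int_1^Ts|f|\le256. \tag{9}$$
The function $G(\theta):=\frac12q(s)\sin\theta$ vanishes at $\theta_a$ and $\pi$, and $G'(\theta_a)=a(1-a)f(a)$. Three integrations by parts give
$$-\int_a^1\psi q=-\int_{\theta_a}^\pi G\sin j\theta\,d\theta=\frac{a(1-a)f(a)}{j^2}+O\Big(\frac{k^6e^{2k}}{m^3}\Big).$$
Since $e^{2k}=m^2\ln^2m$, the first term is at least $c\ln m$ and the second tends to zero. This contradicts (9) for large $m$. ∎

## V. Consensus with a Small Fuel Margin

In (8), the whole budget is needed just to match the coordinates $v_i$. We now allow some fuel to spare.

**Definition 2.** The agents have *fuel margin $\varepsilon$* if $v_+-v_-\le2(1-\varepsilon)\beta$. Let $\Theta_n(\varepsilon):=\sup\bar t_f/\tau$, taken over all $N$, all finite budgets, and all initial conditions with margin $\varepsilon$ and $0<\tau<\infty$.

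Throughout this section $n\ge3$ is fixed, and implied constants may depend on $n$. Put
$$\gamma:=m\cot\frac\pi{2m},\qquad Z(s):=-\mathsf T_m\big(\chi-(1+\chi)s\big),\qquad\chi:=\cos\frac\pi m.$$
Then $|Z|\le1$ on $[0,1]$, and $Z(t_k)=(-1)^k$ at points $0=t_0<\dots<t_{m-1}=1$. Also $Z'(0)=0$, and Chebyshev's differential equation gives $Z''(0)=-\gamma^2$.

### A. A Reachability Criterion

We first prove a variant of Markov's inequality by the classical alternation argument.

**Lemma 7.** There is $\rho=\rho(n)>0$ such that $-P''(0)\le\gamma^2+\rho P'(0)$ for all $P\in\mathcal P_m$ with $\|P\|_{[0,1]}\le1$.

*Proof.* Let $\Omega(s):=\prod_{k=0}^{m-1}(s-t_k)$ and $\rho:=2\sum_{k\ge1}t_k^{-1}$. The functional $\Lambda P:=P''(0)+\rho P'(0)$ vanishes at $\Omega$. So $\Lambda P=\sum_kw_kP(t_k)$ on $\mathcal P_m$. Evaluation on the Lagrange basis gives
$$w_0=-\Big(\sum_{k\ge1}t_k^{-1}\Big)^2-\sum_{k\ge1}t_k^{-2},\qquad w_k=-\frac{2\Omega'(0)}{t_k^2\,\Omega'(t_k)}\quad(k\ge1).$$
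Thus $w_k$ has sign $(-1)^{k+1}$, and $-\Lambda P\le\sum|w_k|=-\Lambda Z=\gamma^2$. ∎

Let $\beta\le1$. The *moments* of a state $\mathbf y$ are
$$W:=\tfrac1\beta\langle\mathbf y,1\rangle,\qquad X:=\tfrac1\beta\langle\mathbf y,s-\tfrac\beta2\rangle,\qquad Y:=\tfrac1\beta\langle\mathbf y,s^2-\beta s+\tfrac{\beta^2}6\rangle.$$
The three polynomials are bounded by $1$ on $[0,1]$. They are chosen so that $\mathbf e_t$ has moments $(1,t,t^2)$.

**Lemma 8.** For each $L\ge1$ there is $C=C(n,L)$ with the following property. Let $\beta\le1$, $T\ge C$ and $\mathbf y=[f]$, where $f$ is supported in $[0,3]$ and $\int|f|\le L\beta$. Then $\mathbf y\in\mathcal R^\beta(T)$ if either

(i) $|W|\le1-C/T$; or

(ii) for some $t\in[0,L]$ and $\eta\in[0,1]$,
$$t^2-\eta-\frac LT\le Y\le Lt+\frac LT,\qquad0\le W\le1-\frac{\eta\gamma^2}{2T^2}-C\Big(\frac{|X-t|}T+\frac1{T^3}\Big).$$

*Proof.* Here implied constants may also depend on $L$. Let $H_T(p)=\beta$ and $P(r):=\langle\mathbf e_r,p\rangle/\beta$. Then $P\in\mathcal P_m$ and $|P|\le1$ on $[0,T-\beta]$. By Lemma 2, $\|p\|_{[0,T]}\le2$, and the $k$th derivatives of $p$ and $P$ are $O(T^{-k})$. Hence
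$$\langle\mathbf y,p\rangle/\beta=WP(0)+XP'(0)+\tfrac12YP''(0)+O(T^{-3}), \tag{10}$$
because the formula is exact for quadratic $p$. We must show that (10) is at most $1$. It equals $WP(0)+O(1/T)$. This settles (i), and it settles (ii) unless $P(0)=1-O(1/T)$, which we now assume.

Let $Y'$ be the point of $[t^2-\eta,Lt]$ nearest to $Y$, and put $\Phi:=P(0)+tP'(0)+\frac12Y'P''(0)$. If $P''(0)\ge0$, then
$$\Phi\le(1-\tfrac tL)P(0)+\tfrac tLP(L)+O(T^{-3}).$$
If $P''(0)<0$, apply Lemma 7 on $[t,T-\beta]$, whose length is $S=T+O(1)$:
$$\Phi\le P(t)-\tfrac\eta2P''(t)+O(T^{-3})\le P\Big(t+\frac{\eta\rho}{2S}\Big)+\frac{\eta\gamma^2}{2T^2}+O(T^{-3}).$$
In both cases $\Phi\le1+\eta\gamma^2/(2T^2)+O(T^{-3})$. Now (10) equals
$$\Phi-(1-W)P(0)+O\big(|X-t|/T+T^{-3}\big),$$
which is at most $1$ when $C$ is large. ∎

### B. The Worst Case

The next lemma extracts the information that we need from (2).

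**Lemma 9.** Let $\beta\le1$ and $u\in U_\beta(1)$, and let $[u]$ have moments $(W,X,Y)$.

(i) There are $\tilde X,\tilde Y$ within $1-W$ of $X,Y$ respectively, with $\tilde X^2\le\tilde Y\le\tilde X$.

(ii) $X\le\frac12+|W|$. If $X\ge\frac14$, then $Y\ge4X^2-X-O(|W|)$.

*Proof.* (i) Choose $\tilde u$ on $[0,1]$ with $\max\{u,0\}\le\tilde u\le1$ and $\int\tilde u=\beta$. Then $\int|\tilde u-u|=\beta(1-W)$. Let $[\tilde u]$ have moments $(1,\tilde X,\tilde Y)$, and put $t:=\tilde X\ge0$. The signs of the integrands give
$$\beta(\tilde Y-\tilde X^2)=\int(\tilde u-\mathbf 1_{[t,t+\beta]})(s-t)(s-t-\beta)\,ds\ge0,$$
$$\beta(\tilde Y-\tilde X)=\int(\tilde u-\mathbf 1_{[0,\beta]})(s-\beta)(s-1)\,ds\le0.$$

(ii) Since $H_1(s-\frac12)=\beta(2-\beta)/4$, we have $X\le\frac12-\frac\beta4+|W|$.

Let $X\ge\frac14$, $z:=2X+\beta/4$ and $u^*:=\mathbf 1_{[z-\beta/4,z+\beta/4]}-\mathbf 1_{[0,\beta/2]}$. The moments of $[u^*]$ are $(0,X,2X^2-\beta X/2)$. Put
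$$p(s):=\tfrac12\big((\beta/4)^2+(z-\beta/2)^2\big)-(s-z)^2,\qquad\lambda:=p(z-\beta/4)\ge0.$$
Then $u^*p\ge\lambda$ on the support of $u^*$, which has measure $\beta$. On the rest of $[0,1]$ we have $|p|\le\lambda$, because $1-z\le z-\beta/2$. Hence $\int up\le\int u^*p$, which gives $Y\ge2X^2-\beta X/2-O(|W|)$. Finally, use $\beta/2\le1-2X+2|W|$. ∎

**Theorem 4.** For each fixed $n\ge3$, as $\varepsilon\to0$,
$$\Theta_n(\varepsilon)=\frac{(n-1)\cot\frac{\pi}{2n-2}}{\sqrt{18\varepsilon}}+O(1),$$
and three agents suffice for the lower bound.

*Proof. Lower bound.* Take $\beta=\frac23$ and multiply the states (8) by $1-\varepsilon$. Then $t=\frac13$, $\tau\le1$, and the margin is $\varepsilon$. Suppose consensus is possible at a time $T$ larger than a constant depending on $n$. For $z\in\{\frac13,1\}$, put
$$\ell(s):=1-\frac sT,\qquad q_z(s):=Z\Big(\frac{s-2}T\Big)+(2-z)\frac{\gamma^2}T\ell(s).$$
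On $[0,2]$ we have $q_z(s)=q_z(z)-\frac{\gamma^2}{2T^2}(s-z)^2+O(T^{-3})$. On $[2,T]$ we have $|q_z|\le q_z(2)$. Hence $H_T(q_z)=\langle\mathbf e_{z-1/3},q_z\rangle+O(T^{-3})$. Also $H_T(\ell)=\langle\mathbf e_0,\ell\rangle$.

Lemma 1 with $(p_1,p_2,p_3)=(-q_{1/3},\frac{2\gamma^2}{3T}\ell,q_1)$ now gives
$$\langle2\mathbf e_{1/3}-\mathbf e_0-\mathbf e_{2/3},q_1\rangle\le2\varepsilon\beta\big(1+O(1/T)\big)+O(T^{-3}).$$
The left side is $\beta\gamma^2/(9T^2)+O(T^{-3})$. So $T\ge\gamma/\sqrt{18\varepsilon}-O(1)$.

*Upper bound.* Scale so that $\tau=1$. If $\beta>1$, lower the budget to $\beta':=\min\{\beta,1+2\varepsilon\}$. This preserves (2) and the margin. Then take $\beta'$ as the unit of time, which changes the claimed bound by $O(1)$. So we may assume $\tau\le1$ and $\beta\le1$.

Let $T:=\gamma/\sqrt{18\varepsilon}+C_0$. The constants $C_1,C_2,C_0$ are chosen in this order and depend only on $n$, and then $\varepsilon$ is taken small. We seek $\mathbf c$ in the span of $\mathbf e_0,\mathbf e_1,\mathbf e_2$, where it is determined by its moments $(\nu,\xi,\zeta)$.

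*Step 1: the pairwise constraints.* Translate so that $\mathbf x_++\mathbf x_-=\mathbf 0$. Then $\mathbf x_l=[u_{l+}+u_{l-}]$ and $\delta_l:=1-|W(\mathbf x_l)|\ge\varepsilon$ for every agent $l$. Among the agents with $\delta_l<C_1/T$, let $I$ contain those with $W>0$ and $J$ those with $W<0$.

Our choices will satisfy $|\xi|,|\zeta|\le40$ and $|\nu|\le\gamma^2/T^2$. So for a suitable $C_1$, Lemma 8(i) covers all agents outside $I\cup J$. If $I$ or $J$ is empty, then both are, and $\mathbf c=\mathbf 0$ works.

Otherwise, for $i\in I$ and $j\in J$, put
$$X_i:=X(\mathbf x_i)+\delta_i,\quad Y_i:=Y(\mathbf x_i),\qquad X_j:=-X(\mathbf x_j)+\delta_j,\quad Y_j:=-Y(\mathbf x_j),$$
$$\alpha_{ij}:=\tfrac12(X_i+X_j),\qquad V_{ij}:=\tfrac12(Y_i+Y_j)-\alpha_{ij}^2.$$
All $|X_l|$ and $|Y_l|$ are at most $3$. Let $\theta:=C_2/T$ with $C_2$ large. Lemma 9(i), applied to $u_{ij}$, gives
$$\alpha_{ij}\ge0,\qquad V_{ij}\ge-\theta,\qquad Y_i+Y_j\le X_i+X_j+\theta. \tag{11}$$
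For $l,l'$ in the same group and $\Delta:=\frac12(X_l-X_{l'})$, Lemma 9(ii) gives
$$\Delta<\tfrac23,\qquad\text{and}\qquad\tfrac12(Y_l-Y_{l'})\ge4\Delta^2-\Delta-\theta\ \text{ if }\Delta\ge\tfrac13. \tag{12}$$

*Step 2: choice of $\xi$.* Let $\alpha^*:=\min\alpha_{ij}$ and $R_{ij}:=(V_{ij}+2\theta+\frac19)^{1/2}\ge\frac13$. We claim that some $\xi$ satisfies, for all $i\in I$ and $j\in J$,
$$\tfrac13\alpha^*-X_j\le\xi\le X_i-\tfrac13\alpha^*, \tag{13}$$
$$|\tfrac12(X_i-X_j)-\xi|\le R_{ij}. \tag{14}$$
The conditions (13) define one nonempty interval. It suffices to show that this interval and the intervals (14) meet pairwise.

The centres in (14) for $(i,j)$ and $(i',j')$ differ by $\Delta+\Delta'$, where $\Delta=\frac12(X_i-X_{i'})$ and $\Delta'=\frac12(X_{j'}-X_j)$. We may assume $\Delta+\Delta'>\frac23$, so that both numbers lie in $(0,\frac23)$. The identity
$$V_{ij}+V_{i'j'}=V_{i'j}+V_{ij'}+2\Delta\Delta'$$
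and concavity of the square root give
$$R_{ij}+R_{i'j'}\ge\tfrac13+\big(2\Delta\Delta'+\tfrac19\big)^{1/2}\ge\Delta+\Delta'.$$
The last step uses $\Delta^2+\Delta'^2\le\frac23(\Delta+\Delta')$.

Next compare (14) with the bound $\xi\le X_{i'}-\alpha^*/3$. With $\Delta$ as above, it suffices to show $\sigma:=\Delta-\frac23\alpha_{i'j}\le R_{ij}$. We may assume $\Delta\ge\sigma>\frac13$. We have
$$V_{ij}=V_{i'j}+\tfrac12(Y_i-Y_{i'})-\Delta^2-2\Delta\alpha_{i'j}.$$
So (11) and (12) give $V_{ij}+2\theta\ge3\Delta(\sigma-\frac13)\ge\sigma^2-\frac19$, as required. The lower bound in (13) is symmetric. This proves the claim.

Replace $X_i$ by $X_i-\xi$ and $X_j$ by $X_j+\xi$. This leaves (11) unchanged. Now every $X_l$ lies in $[\alpha^*/3,6]$, and the least $X_l$ in each group is at most $5\alpha^*/3$.

*Step 3: choice of $\zeta$.* Let $E_I$ and $F_I$ be the maxima over $I$ of $X_l^2-Y_l$ and $Y_l-6X_l-\theta$, respectively. Define $E_J$ and $F_J$ likewise. By (14),
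$$E_I+E_J\le\eta:=\tfrac29+4\theta.$$
The last inequality in (11) gives $F_I+F_J\le0$. Applied with the least $X_l$ of the opposite group, it also gives $F_I\le E_J$ and $F_J\le E_I$.

Put $\zeta:=\max\{F_I,-E_I\}$, $\eta_I:=E_I+\zeta$ and $\eta_J:=\eta-\eta_I$. These four inequalities imply $\eta_I,\eta_J\in[0,\eta]$ and
$$X_i^2-\eta_I\le Y_i-\zeta\le6X_i+\theta,\qquad X_j^2-\eta_J\le Y_j+\zeta\le6X_j+\theta. \tag{15}$$

*Step 4: choice of $\nu$.* Put $\nu:=(\eta_I-\eta_J)\gamma^2/(4T^2)$. Apply Lemma 8(ii) to $\mathbf x_i-\mathbf c$ with parameters $(X_i,\eta_I)$, and to $\mathbf c-\mathbf x_j$ with parameters $(X_j,\eta_J)$. For a large fixed $L$, the condition on $Y$ follows from (15). In both cases $|X-t|=\delta_l$ and $W\ge0$, and the remaining condition reads
$$\delta_l\Big(1-\frac CT\Big)\ge\frac{\eta\gamma^2}{4T^2}+\frac C{T^3}=\frac{\gamma^2}{18T^2}+O(T^{-3}).$$
Since
$$\delta_l\ge\varepsilon=\frac{\gamma^2}{18(T-C_0)^2}\ge\frac{\gamma^2}{18T^2}\Big(1+\frac{2C_0}T\Big),$$
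this holds when $C_0$ is large. Hence (1) holds at time $T$. ∎

**Remark 2.** The leading coefficient in Theorem 4 vanishes at $n=2$, in agreement with the uniform bound of Theorem 1.

## VI. Example

Take double integrators with $\beta=2$ and initial states $(0,0)$, $(4,0)$ and $(-4,4)$. Lemma 3 gives $\bar t_{13}=2$ and $\bar t_{12}=\bar t_{23}=3$, so $\tau=3$. Agents 1 and 3 can meet only by spending all their fuel on $[0,2]$. They then coast from $(2,2)$. Agent 2 needs all its fuel to reach their velocity, so it must wait until time $2$, and it joins them at $(6,2)$. Thus $\bar t_f=4=\frac43\tau=\tau+\frac12\beta$, and both upper bounds in Theorem 1 are attained.

For the twelve agents of [4, Sec. V], with $\beta=50$, the lower bound $\tau$ is nearly exact. The convex hull of the initial states has vertices $(0,0)$, $(40,64)$, $(-500,8)$ and $(2900,10)$. The first two give $\tau=901/9\approx100.11$. The intervals in the proof of Lemma 3 show that these four agents, and hence all twelve, can attain $(3190.41,\,31)$ at time $100.14$. So $100.11<\bar t_f\le100.14$, which is slightly below the value $100.44$ reported in [4].

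## VII. Conclusions

For identical double integrators, pairwise times determine the minimum consensus time up to the sharp factor $4/3$. For agents of order three or more, a bound in terms of pairwise time and budget alone exists exactly when the fuel lasts for the whole pairwise time. For a fixed ratio $\beta/\tau>1$, the best factor is asymptotic to $(n/\ln n)^2$. For arbitrary budgets, a fuel margin $\varepsilon$ restores a bound, of order $\varepsilon^{-1/2}$ with an explicit sharp constant.

Two questions remain open. One is the exact value of $K_n(\beta)$ for $n\ge3$ and $\beta\ge1$. The other is the growth of $K_n(1)$, which our results place between $(1-o(1))(n/\ln n)^2$ and $16n^2$.
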